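# Random design regression is white noise plus a small exceptional sample

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonparametric regression with an i.i.d. design whose law is known but arbitrary. The regression function is approximated by arbitrary nested spaces of dimension $\ell$ with squared error $R\ell^{-s}$, where $s>1$. It need not be bounded, and no condition is put on the Gram matrices. The noise has a known smooth density, possibly non-Gaussian, subject to a moment condition and a condition on its score. We construct a deterministic set containing on average at most $N$ of the $n$ observations, such that all the other observations can be replaced by Gaussian white noise. The cost in Le Cam distance is $O(m/\sqrt N)$, where $m=(nR)^{1/(s+1)}$. For Gaussian noise and $N$ below a fixed fraction of $n$, this order is optimal in the worst case over bases. Still for Gaussian noise, we find the exponent of the number of exceptional observations for the Laguerre and Hermite bases, under polynomially decaying designs and under exponential (Laguerre) or Gaussian (Hermite) designs.

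**Keywords** Asymptotic equivalence · Hermite basis · Laguerre basis · Le Cam distance · Random design regression

## 1 Introduction

Suppose that we observe

$$Y_i=b(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

together with the $X_i$. The $X_i$ are i.i.d. with law $\mu$ on a standard Borel space $\mathcal X$. The $\varepsilon_i$ are i.i.d. with density $p$, independent of the design.

Comte and Genon-Catalot (2020) estimate $b$ by least squares on nested spaces $S_\ell$, over a set which need not be compact. When the squared approximation error is of order $\ell^{-s}$, they obtain the rate $n^{-s/(s+1)}$ of the direct Gaussian sequence model. They require, however, that the Gram matrix in dimension $n^{1/(s+1)}$ satisfy a stability condition derived from Cohen *et al.* (2013). For this reason they describe regression as a *partly inverse* problem. They verify the condition for the Laguerre and Hermite bases when the design has heavy enough tails, and leave exponential and Gaussian designs open.

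We ask which part of the problem is not a direct Gaussian one, and how large that part can be. We measure this in Le Cam distance, so the answer applies to all decision problems with bounded loss.

Regression is known to be asymptotically equivalent to white noise for well-spread designs. Brown and Low (1996) treat fixed designs and Brown *et al.* (2002) random designs on an interval. Reiß (2008) treats the cube, Kroll (2025) the sphere, and Jirak *et al.* (2026) additive models. Grama and Nussbaum (2002) allow non-Gaussian noise on a one-dimensional grid. Equivalence fails for low smoothness (Brown and Zhang, 1998) and, in density estimation, where data are scarce (Ray and Schmidt-Hieber, 2018, 2019). These negative results do not say what should replace white noise. For finite parameter sets, Le Cam (1986) splits infinitely divisible experiments into a Gaussian factor and a Poisson factor. We obtain a splitting of this kind, with a rate, globally over a nonparametric class.

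Our main findings are the following.

- For every design and every basis, a stability condition holds once a small set of design points is removed. The cutoff acts on the design space rather than on the dimension.
- Let $s>1$, let $m$ be the optimal dimension, and let the noise satisfy (A1)–(A3) below. If the removed set holds $N$ observations on average, the others can be replaced by white noise at a cost $Cm/\sqrt N$. Slightly more than $m^2$ exceptional observations are therefore always enough.
- For Gaussian noise, the threshold $m^2$ cannot be lowered in general. It is attained by the Laguerre and Hermite bases at a critical polynomial tail. For the exponential and Gaussian designs mentioned above, the threshold is $n^{2/(2s+1)+o(1)}$ for every $s>1/2$.

Section 2 defines the approximating experiment and states two preliminary results. Section 3 gives the main bound and its optimality. Section 4 treats the Laguerre and Hermite bases, and Section 5 concludes. Proofs are in Section 6.

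## 2 The hybrid experiment and preliminary results

For experiments $\mathcal E=(P_b)$ and $\mathcal F=(Q_b)$ with the same parameter set, put $\delta(\mathcal E,\mathcal F)=\inf_{\mathsf K}\sup_b\|\mathsf KP_b-Q_b\|_{\rm TV}$, where $\mathsf K$ ranges over Markov kernels. The Le Cam distance $\Delta(\mathcal E,\mathcal F)$ is the larger of $\delta(\mathcal E,\mathcal F)$ and $\delta(\mathcal F,\mathcal E)$. The norm of $\mathbb L^2(\mu)$ is $\|\cdot\|_\mu$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$.

### 2.1 Definitions and assumptions

Fix a measurable set $A\subset\mathcal X$ and spaces $\{0\}=S_0\subset S_1\subset\cdots$ of $\mathbb L^2(\mu)$ functions supported in $A$, with $\dim S_\ell\le\ell$. The parameter set is

$$W^s(A,R)=\Big\{b:\ \inf_{t\in S_\ell}\|b\mathbf 1_A-t\|_\mu^2\le R(\ell\vee1)^{-s}\ \text{ for all }\ell\ge0\Big\}. \tag{2}$$

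This is the regularity class of Comte and Genon-Catalot (2020), with the added constraint $\|b\mathbf 1_A\|_\mu^2\le R$. Throughout, $nR\ge1$ and

$$m=(nR)^{1/(s+1)}.$$

We use the following assumptions on the noise.

**(A1)** The density $p$ is positive, and $\sqrt p$ has two weak derivatives in $\mathbb L^2(\mathbb R)$. We set $\psi=-p'/p$ and $\mathcal I=\mathbb E\psi^2(\varepsilon_1)$.

**(A2)** The score $\psi(\varepsilon_1)$ has the law of $g(\zeta)$, where $\zeta\sim\mathcal N(0,1)$ and $g$ is nondecreasing and Lipschitz.

**(A3)** $\mathbb E\varepsilon_1=0$, and $\mathbb E|\varepsilon_1|^q<\infty$ for some $q>4s/(s-1)$.

They hold for Gaussian noise, for logistic noise, and for Student noise with enough degrees of freedom. In the last two cases the score is bounded and its quantile function is Lipschitz.

Let $\mathcal R_n$ be the experiment (1). For $B\subset A$, the *hybrid experiment* $\mathcal H_n(B)$ consists of the pairs $(X_i,Y_i)$ with $X_i\notin B$ and of the independent process

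$$Z(t)=\int_B b\,t\,d\mu+\frac{\mathbb W(t)}{\sqrt{n\mathcal I}},\qquad t\in\mathbb L^2(B,\mu), \tag{3}$$

where $\mathbb W$ is a standard Gaussian white noise on $\mathbb L^2(B,\mu)$. If $\mu$ has a density $f$ on the line, (3) amounts to observing $\sqrt{f(x)}\,b(x)\,dx+(n\mathcal I)^{-1/2}dW(x)$ for $x\in B$.

### 2.2 A cutoff on the design space

Given $B\subset A$, let $\nu=n\mu|_B$ and write $|\cdot|_r$ for the norm of $\mathbb L^r(\nu)$. We call $B$ *$(\eta,\lambda)$-stable* if there are spaces $V_0\subset V_1\subset\cdots\subset\mathbb L^2(\nu)$ such that, for all $j\ge0$ and $b\in W^s(A,R)$,

$$\dim V_j\le m2^j,\qquad \rho_j\le\eta_j:=\eta2^{j\lambda}\ \text{ on }B,\qquad |b-P_jb|_2^2\le C_0m2^{-js}. \tag{4}$$

Here $P_j$ is the orthogonal projection on $V_j$, and $\rho_j$ is the sum of the squares of a $\nu$-orthonormal basis of $V_j$. The constant $C_0\ge2^s$ depends only on $s$ and is fixed in Section 6.2. The quantity $\rho_j(x)$ is the population leverage of an observation at $x$, computed from the part of the design lying in $B$.

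**Proposition 1** *Let $s>0$, $\lambda>1$ and $\eta>0$. For every $\mu$ and every $(S_\ell)$, there is an $(\eta,\lambda)$-stable set $B\subset A$ with $n\mu(A\setminus B)\le Cm/\eta$, where $C$ depends only on $s$ and $\lambda$.*

Deleting points of high leverage raises the leverage of those that remain, so the deletion has to be iterated. This idea comes from outlier removal in Blum *et al.* (1998) and Dunagan and Vempala (2004). We use it with a regularized determinant, at all scales simultaneously.

### 2.3 Gaussian approximation on a stable set

**Proposition 2** *Let $s>1$, assume (A1)–(A3), and let $n\ge4$ and $0<\lambda<s-2(s+1)/(q-2)$. If $B$ is $(\eta,\lambda)$-stable, then on $W^s(A,R)$*

$$\Delta(\mathcal R_n,\mathcal H_n(B))\le C\sqrt{m\eta},$$

*where $C$ depends only on $s,\lambda,q$ and $p$.*

For a uniformly bounded $\mu$-orthonormal basis, one can take $B=A=\mathcal X$, $\lambda=1$ and $\eta\asymp m/n$. This gives the bound $m/\sqrt n$ of Reiß (2008), now also for non-Gaussian noise.

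The proof embeds each score in a Brownian motion, as in Bass (1983). Martingale embeddings were used for high-dimensional central limit theorems by Eldan *et al.* (2020). At each instant we then rotate the Brownian motions by a Gram–Schmidt isometry, of the kind Reiß (2008) applies to the design. Localization follows the two-step scheme of Nussbaum (1996).

## 3 Main result

### 3.1 A bound without stability condition

**Theorem 1** *Let $s>1$ and assume (A1)–(A3). There is a constant $C$, depending only on $s,q$ and $p$, with the following property. For all $\mu$, $A$, $(S_\ell)$, $n$ and $R$ with $nR\ge1$, and all $N>0$, there is a deterministic set $B\subset A$ such that, on $W^s(A,R)$,*

$$n\mu(A\setminus B)\le N\qquad\text{and}\qquad\Delta(\mathcal R_n,\mathcal H_n(B))\le C\frac m{\sqrt N}. \tag{5}$$

Take $A=\mathcal X$, $R$ fixed and $n^{2/(s+1)}\ll N\ll n$. Then regression is asymptotically equivalent to white noise together with a vanishing fraction of the original sample. Outside this fraction, the noise law matters only through its Fisher information.

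The exceptional sample may be replaced by a Poisson process with intensity $n\mathbf 1_{B^c}(x)\,p(y-b(x))\,\mu(dx)\,dy$. The extra cost is at most $N/n$, because a binomial law with success probability $\pi$ is within $\pi$, in total variation, of the Poisson law with the same mean (Barbour and Hall, 1984).

Since the spaces are arbitrary, Theorem 1 covers every class whose squared Kolmogorov widths in $\mathbb L^2(\mu)$ are $O((\ell\vee1)^{-s})$ for some $s>1$. Nested spaces are obtained by adding up nearly optimal spaces of dimensions $1,2,4,\dots$

### 3.2 Optimality

For a finite-dimensional $V\subset\mathbb L^2(\mu)$, let $K_V$ be the sum of the squares of a $\mu$-orthonormal basis of $V$.

**Proposition 3** *Let the noise be $\mathcal N(0,1)$, let $A=\mathcal X$ and $0<a\le1$. There is $c=c(a)>0$ with the following property. Suppose that $\dim V=d\ge2$, that the parameter set contains $\{b\in V:n\|b\|_\mu^2\le2d\}$, and that for some $\kappa>0$*

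$$K_V\le\kappa n,\qquad\int K_V^2\,d\mu\ge a\,d\kappa n,\qquad d\kappa\le c.$$

*Then every $B$ with $n\mu(B^c)\le cd/\kappa$ satisfies $\Delta(\mathcal R_n,\mathcal H_n(B))\ge c\sqrt{d\kappa}-e^{-d/7}$.*

**Theorem 2** *Let the noise be $\mathcal N(0,1)$, let $\mu$ be uniform on $A=\mathcal X=[0,1]$, and fix $s,R>0$. There is $c>0$ such that, for $n$ large and $1\le N\le cn$, one can find spaces $(S_\ell)$, depending on $n$ and $N$, for which*

$$\inf_{B:\ n\mu(B^c)\le N}\Delta(\mathcal R_n,\mathcal H_n(B))\ge c\Big(1\wedge\frac m{\sqrt N}\Big).$$

Thus (5) has the best possible order. The condition $s>1$ is also needed: if $s\le1$, no $N=o(n)$ works for all bases.

## 4 The Laguerre and Hermite bases

Let $S_\ell$ be spanned by the first $\ell$ Laguerre functions on $A=\mathcal X=\mathbb R^+$, or by the first $\ell$ Hermite functions on $A=\mathcal X=\mathbb R$. Its elements are polynomials of degree less than $\ell$ multiplied by $e^{-x}$ or by $e^{-x^2/2}$. We consider four design densities $f$, each with an index $k_*>1$.

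| Basis | Design | $k_*$ |
|---|---|---|
| Laguerre | $f(x)\asymp(1+x)^{-k}$, $k>1$ | $k$ |
| Hermite | $f(x)\asymp(1+x^2)^{-k}$, $k>1/2$ | $k+1/2$ |
| Laguerre | exponential | $\infty$ |
| Hermite | centered Gaussian | $\infty$ |

Fix $s$ and $R$. A sequence $(N_n)$ is called *adequate* if there are sets $B_n$ with $n\mu(B_n^c)\le N_n$ and $\Delta(\mathcal R_n,\mathcal H_n(B_n))\to0$ on $W^s(A,R)$.

**Theorem 3** *Let the noise be $\mathcal N(0,1)$.*

(i) *If $s>k_*$, then $N_n=0$ is adequate, and $\Delta(\mathcal R_n,\mathcal H_n(A))=O(n^{-(s-k_*)/(2s+2)})$.*

(ii) *If $s=k_*$, then $(N_n)$ is adequate if and only if $N_n\,n^{-2/(s+1)}\to\infty$.*

(iii) *If $1/2<s<k_*$, then $N_n=n^{\tau'}$ is adequate for $\tau'>\tau$ and is not adequate for $\tau'<\tau$, where*

$$\tau=\frac{2(k_*+s-1)}{k_*(2s+1)-1}\ \text{ if }k_*<\infty,\qquad\tau=\frac2{2s+1}\ \text{ if }k_*=\infty.$$

*The statements of adequacy, and the rate in* (i), *also hold for centered noise satisfying (A1)–(A2) with moments of all orders.*

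For the Laguerre basis, $s>k$ is the condition under which Comte and Genon-Catalot (2020) reach the optimal rate. By Theorem 3, it is exactly the condition under which no exceptional observation is needed. For exponential and Gaussian designs, polynomially many are needed however large $s$ is.

## 5 Concluding remarks

Under the assumptions of Theorem 1, everything that separates regression from a direct Gaussian problem is carried by slightly more than $m^2$ observations. This holds however badly the Gram matrices are conditioned.

The set $B$ depends on $\mu$ and on the class, and the kernels depend also on $p$. We do not treat an unknown design law. Our lower bounds concern Gaussian noise and approximations of the form $\mathcal H_n(B)$. In Theorem 3(iii) we determine the exponent only.

## 6 Proofs

### 6.1 Tools

Besides Girsanov's theorem and Pinsker's inequality, we use the following facts.

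**(T1)** Let $G$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $a$, with $\|\mathbb EG\|_{\rm op}\le2$. Then $\mathbb P(\|G-\mathbb EG\|_{\rm op}>1/4)\le2d\,e^{-c/a}$ for a numerical $c>0$ (matrix Bernstein inequality; Tropp, 2012).

**(T2)** For independent centered $\xi_i$ and $r\ge2$, $\mathbb E|\sum\xi_i|^r\le C_r\{(\sum\mathbb E\xi_i^2)^{r/2}+\sum\mathbb E|\xi_i|^r\}$ (Rosenthal, 1970).

**(T3)** For positive definite $\Sigma_1,\Sigma_2$, the total variation distance between $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ lies between $1/100$ and $3/2$ times $1\wedge\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_{\rm F}$ (Devroye *et al.*, 2018).

**(T4)** Translating a symmetric convex set does not increase its centered Gaussian measure (Anderson, 1955).

**(T5)** Let $(P_h)$ and $(P'_h)$ be dominated families on one standard Borel space, with sufficient statistics $T$ and $T'$. Then there are kernels between the experiments of $T$ and $T'$, in both directions, whose error at $h$ is at most $\|P_h-P_h'\|_{\rm TV}$. They draw the full sample point given one statistic and evaluate the other.

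### 6.2 Proof of Proposition 1

Choose a $\mu$-orthonormal sequence $(\theta_\ell)_{\ell\ge1}$ supported in $A$, padded with zeros if it is finite, such that $S_\ell\subset\operatorname{span}(\theta_1,\dots,\theta_\ell)$. Put

$$\phi(x)=\big(\sqrt R\,\ell^{-(s+1)/2}\theta_\ell(x)\big)_{\ell\ge1},\qquad\Gamma_E=n\int_E\phi\otimes\phi\,d\mu,\qquad t_j=2^{-j(s+1)}.$$

The sequence $\phi(x)$ is square summable on a set $B_0\subset A$ of full measure in $A$. For $E\subset A$ we have $\Gamma_E\preceq\operatorname{diag}((m/\ell)^{s+1})$. Define

$$F(E)=\sum_{j\ge0}2^{-j\lambda}\log\det(I+\Gamma_E/t_j),\qquad\Lambda_E(x)=\sum_{j\ge0}2^{-j\lambda}\langle\phi(x),(\Gamma_E+t_j)^{-1}\phi(x)\rangle.$$

Since $\lambda>1$,

$$0\le F(E)\le\sum_j2^{-j\lambda}\,m2^j\int_0^\infty\log(1+u^{-s-1})\,du\le Cm.$$

By concavity of $\log\det$, for $E'\subset E$,

$$F(E)-F(E')\ge n\int_{E\setminus E'}\Lambda_E\,d\mu. \tag{6}$$

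Set $B_{i+1}=\{x\in B_i:\Lambda_{B_i}(x)\le\eta/2\}$ and $B=\bigcap_iB_i$. Summing (6) over the pairs $(B_i,B_{i+1})$ gives $n\mu(A\setminus B)\le2Cm/\eta$. Moreover $\Gamma_{B_i}\to\Gamma_B$ in trace norm, so

$$\langle\phi(x),(\Gamma_B+t_j)^{-1}\phi(x)\rangle\le\eta_j/2\qquad(x\in B,\ j\ge0). \tag{7}$$

Let $c_1\ge c_2\ge\cdots$ be the positive eigenvalues of $\Gamma_B$, with orthonormal eigenvectors $u_\ell$. The functions $e_\ell=c_\ell^{-1/2}\langle u_\ell,\phi\rangle$ are $\nu$-orthonormal. Let $V_j=\operatorname{span}\{e_\ell:c_\ell>t_j\}$. As $c_\ell\le(m/\ell)^{s+1}$, we have $\dim V_j\le m2^j$. As $1/c_\ell\le2/(c_\ell+t_j)$ when $c_\ell>t_j$, (7) gives $\rho_j\le\eta_j$.

Finally, let $b\in W^s(A,R)$, $\beta_\ell=\int_A b\theta_\ell\,d\mu$ and $d=\lceil m2^j\rceil$. The function $b^{(d)}=\sum_{\ell\le d}\beta_\ell\theta_\ell$ satisfies $|b-b^{(d)}|_2^2\le nRd^{-s}\le m2^{-js}$. It can be written as $\langle a,\phi\rangle$ with

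$$\|a\|^2=R^{-1}\sum_{\ell\le d}\ell^{s+1}\beta_\ell^2\le C_sd,$$

as one sees by summing (2) over dyadic blocks. Projecting $a$ on $\operatorname{span}\{u_\ell:c_\ell>t_j\}$ gives an element of $V_j$ at squared $\nu$-distance at most $t_j\|a\|^2\le2C_sm2^{-js}$ from $b^{(d)}$. This proves (4). □

### 6.3 Proof of Proposition 2

We may assume that $m\eta$, and hence $\eta$, is below a small constant. Elements of $\mathbb L^2(\nu)$ are extended by zero outside $B$. Put $V_{-1}=\{0\}$, $E_j=V_j\ominus V_{j-1}$ and $h_j=(P_j-P_{j-1})h$.

Let $J$ be the smallest integer with $2^{-Js}\le\eta$, and let $d_J=\dim V_J$. Then $\eta_J\le C\eta^{1-\lambda/s}$ and $d_J\le2\eta^{-2}$. Consequently, for any fixed $c>0$,

$$\eta_J\le\tfrac13,\qquad d_J=\int\rho_J\,d\nu\le\frac n3,\qquad d_Je^{-c/\eta_J}\le C\eta^2. \tag{8}$$

For $h$ in the closure of $\bigcup_jV_j$, define

$$\alpha(h)=\sum_j\sqrt{\eta_j}\,|h_j|_2,\qquad\omega(h)=\alpha(h)+\Big(\sum_j|h_j|_4\Big)^2+|h-P_Jh|_2.$$

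By (4) and the Cauchy–Schwarz inequality, $|v|_\infty\le\sqrt{\eta_j}|v|_2$ on $V_j$. Hence $|h|_\infty\le\alpha(h)$.

**Lemma 1** *Let $\Phi:V_J\to\mathbb R^{n_1}$ be linear, and suppose that $D=\Phi^*\Phi-I$ satisfies $\|D\|_{\rm op}\le1/2$. There is a linear isometry $O:V_J\to\mathbb R^{n_1}$, measurable in $\Phi$, such that $\|\Phi v-Ov\|\le5|P_jDv|_2$ for all $j\le J$ and $v\in E_j$.*

**Proof.** For $v\in E_j$, let $\Phi w$, with $w\in V_{j-1}$, be the projection of $\Phi v$ on $\Phi V_{j-1}$. The normal equations read $P_{j-1}(I+D)w=P_{j-1}Dv$, so $|w|_2\le2|P_jDv|_2$.

Define $\Phi_jv=\Phi(v-w)$ on $E_j$, and let $M_j=\Phi_j^*\Phi_j$. The maps $\Phi_j$ are injective and have orthogonal ranges. Therefore $O|_{E_j}=\Phi_jM_j^{-1/2}$ defines an isometry. We have $(M_j-I)v=(P_j-P_{j-1})D(v-w)$, whence

$$\|\Phi_jv-Ov\|=|(M_j^{1/2}-I)v|_2\le|(M_j-I)v|_2\le2|P_jDv|_2.$$

It remains to add $\|\Phi w\|\le\sqrt6\,|P_jDv|_2$. □

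**Lemma 2** *Let $n/3\le n_1\le n$, and let $h$ range over the closure of $\bigcup_jV_j$. Consider the experiment $(X_i,h(X_i)+\varepsilon_i)_{i\le n_1}$, and the experiment made of $(X_i)_{i\le n_1}$ and an independent process (3) with $(h,n_1)$ in place of $(b,n)$. There are kernels between them, in both directions, which leave the $X_i$ unchanged and have error at most $C\omega(h)$ at $h$.*

**Proof.** The kernels below do not depend on $h$. In bounding their error we may suppose that $\alpha(h)$ is below a small constant.

*Step 1: embedding of the score.* Let $U$ be a Brownian motion on $[0,1]$ and put $\gamma(t,x)=\mathbb Eg'(x+\sqrt{1-t}\,\zeta)$. By (A2), $\gamma$ is bounded. As $\mathbb Eg(\zeta)=0$, Itô's formula gives $g(U(1))=\int_0^1\gamma(t,U(t))\,dU(t)$. The function $v(t)=\mathbb E\gamma^2(t,U(t))$ satisfies

$$v(t)\ge(\mathbb Eg'(\zeta))^2>0,\qquad\int_0^1v(t)\,dt=\mathcal I.$$

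By (A2), we can couple $y\sim p$ with $U$ so that $\psi(y)=g(U(1))$. On this space consider the two probability densities

$$L_u=\frac{p(y-u)}{p(y)},\qquad L_u'=\exp\Big(u\psi(y)-\frac{u^2}2\int_0^1\gamma^2(t,U(t))\,dt\Big).$$

For $|u|\le1$, both square roots are within $Cu^2$ of $1+u\psi(y)/2$ in quadratic mean. For the first this is Taylor's formula and (A1). For the second it holds because $\gamma$ is bounded and $g(U(1))$ has all exponential moments. Hence, for every real $u$,

$$\mathbb E\big(\sqrt{L_u}-\sqrt{L_u'}\big)^2\le Cu^4. \tag{9}$$

Let the reference measure be the law of $n_1$ independent copies $(y_i,U_i)$, independent of the design $X=(X_i)$. Define $\mathbb P_h^{(1)}$ and $\mathbb P_h^{(2)}$ by the densities $\prod_iL_{h(X_i)}$ and $\prod_iL'_{h(X_i)}$. For $(\mathbb P^{(1)}_h)$, the statistic $(X_i,y_i)_i$ is sufficient and generates the first experiment of the lemma. Applying (9) conditionally on $X$, we get

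$$\|\mathbb P_h^{(1)}-\mathbb P_h^{(2)}\|_{\rm TV}\le C|h|_4^2\le C\omega(h). \tag{10}$$

Under $\mathbb P_h^{(2)}$, the vector $\mathbf U=(U_i)$ is a Brownian motion with drift $\Phi_th$, where

$$\Phi_th=\big(\gamma(t,U_i(t))\,h(X_i)\big)_{i\le n_1}.$$

*Step 2: rotation.* Put $\pi=n_1/n$ and $a_t^2=\pi v(t)$. Restrict $\Phi_t$ to $V_J$ and set

$$D_t=a_t^{-2}\Phi_t^*\Phi_t-I,\qquad\Omega_t=\{\|D_t\|_{\rm op}\le1/2\}.$$

On $\Omega_t$, let $O_t$ be the isometry that Lemma 1 associates with $\Phi_t/a_t$. Elsewhere let it be a fixed isometry, which exists by (8). Then $O_t$ is a measurable function of $(t,X,\mathbf U(t))$.

Under the reference measure, $\xi=\int_0^1a_tO_t^*\,d\mathbf U(t)$ has law $\mathcal N(0,\pi\mathcal I\,I)$ on $V_J$ given $X$, by Lévy's characterization. Define $\mathbb P_h^{(3)}$ by the density

$$\exp\big(\langle P_Jh,\xi\rangle-\pi\mathcal I|P_Jh|_2^2/2\big).$$

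For this family $(X,\xi)$ is sufficient, and $\xi\sim\mathcal N(\pi\mathcal IP_Jh,\pi\mathcal I\,I)$ is independent of $X$. Up to scaling, $\xi$ is the restriction to $V_J$ of the process in the lemma. Completing it by pure noise on $V_J^\perp$ costs at most $C|h-P_Jh|_2$ in total variation.

The last density is the Girsanov density of the drift $a_tO_tP_Jh$. Both drifts are bounded given $X$, so Pinsker's inequality yields

$$\|\mathbb P_h^{(2)}-\mathbb P_h^{(3)}\|_{\rm TV}^2\le\frac14\int_0^1\mathbb E\|\Phi_th-a_tO_tP_Jh\|^2\,dt. \tag{11}$$

Here and in Step 3, expectations are under $\mathbb P_h^{(2)}$. By (T5) and (10), it suffices to bound the integrand by $C\omega^2(h)$.

*Step 3: the drift error.* The pairs $(X_i,U_i)$ are i.i.d. The law of $U$ under $L_u'$ is within $C|u|$ of Wiener measure in total variation. Thus

$$\mathbb E[\gamma^2(t,U_i(t))\mid X_i=x]=v(t)(1+r_t(x)),\qquad|r_t|\le C|h|.$$

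It follows that $(\mathbb ED_t)w=P_J(r_tw)$ for $w\in V_J$. In particular $\|\mathbb ED_t\|_{\rm op}\le C\alpha(h)\le1/4$. The operator $I+D_t$ is a sum of independent positive semidefinite terms of norm at most $C\eta_J$. By (T1) and (8), $\mathbb P_h^{(2)}(\Omega_t^c)\le C\eta^2$.

For $j\le J$, separating mean and variance gives

$$\mathbb E|P_jD_th_j|_2^2\le|r_th_j|_2^2+C\int\rho_jh_j^2\,d\nu\le C|h|_4^2|h_j|_4^2+C\eta_j|h_j|_2^2.$$

By Lemma 1 and Minkowski's inequality,

$$\mathbb E\big[\|(\Phi_t-a_tO_t)P_Jh\|^2\mathbf 1_{\Omega_t}\big]\le C\omega^2(h).$$

For $w=P_Jh$ we have $\mathbb E\|\Phi_tw\|^4\le C(|w|_2^4+|w|_4^4)\le C|w|_2^4$. By the Cauchy–Schwarz inequality, the contribution of $\Omega_t^c$ is at most $C\eta|w|_2^2\le C\alpha^2(h)$. Lastly, $\mathbb E\|\Phi_t(h-P_Jh)\|^2\le C|h-P_Jh|_2^2$. This bounds (11) as required. □

**Lemma 3** *Let $n_1\ge\max(2,n/3)$. From $n_1$ observations of (1), and also from the process (3) with $n_1$ in place of $n$, one can construct an estimator $\hat b\in V_J$ such that, uniformly on $W^s(A,R)$,*

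$$\mathbb E[1\wedge\omega(b\mathbf 1_B-\hat b)]\le C\sqrt{m\eta}.$$

**Proof.** By (4), $|b_j|_2^2\le C_1m2^{-js}$ for $j\ge1$, with $C_1=2^sC_0$. We first construct $\tilde b_j\in E_j$ satisfying

$$\mathbb E|\tilde b_j-b_j|_r^r\le Cm2^j\eta_j^{r/2-1},\qquad 0\le j\le J,\quad r\in\{2,4,q\}. \tag{12}$$

For the process (3), take the natural unbiased estimator of $b_j$. Its error at $x$ is Gaussian with variance at most $C\rho_j(x)$. Since $\int\rho_j\,d\nu\le m2^j$, (12) follows.

For regression, split the data into two parts of sizes $n',n''\asymp n$. Let $e$ be the vector of a $\nu$-orthonormal basis of $V_0$, and let $G=(n/n')\sum e(X_i)e(X_i)^\top$, summed over the first part. Let $\check b$ be the least squares estimator on $V_0$ if $\|G-I\|_{\rm op}\le1/2$, and zero otherwise. By (T1), the second case has probability at most $Cm\eta$. In the first case, the coefficient vector of $\check b-b_0$ is

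$$G^{-1}\frac n{n'}\sum_i\big(\varepsilon_i+(b-b_0)(X_i)\big)e(X_i).$$

The vector to which $G^{-1}$ is applied is centered, with second moment at most $C(m+\eta|b-b_0|_2^2)\le Cm$. Also

$$|b-\check b|_\infty\le\sqrt\eta\,|\check b-b_0|_2+C\sqrt{m\eta}.$$

Hence $|b-\check b|_\infty\le1$ outside an event of probability $Cm\eta$. That event contributes at most $Cm\eta$ to the bound of the lemma, so we condition on the first part and assume $|b-\check b|_\infty\le1$.

Let $k_j$ be the kernel of the projection on $E_j$. Using the second part, put

$$\tilde b_j(x)=\check b_j(x)+\frac n{n''}\sum_i(Y_i-\check b(X_i))\,k_j(x,X_i).$$

This is conditionally unbiased for $b_j(x)$. We have $|k_j|\le\eta_j\le1$ and $\int k_j^2(x,\cdot)\,d\nu\le\rho_j(x)$. By (T2) and (A3), $\mathbb E|\tilde b_j(x)-b_j(x)|^r\le C\rho_j(x)\eta_j^{r/2-1}$. Integrating gives (12), conditionally.

In both experiments, set $\hat b_0=\tilde b_0$. For $1\le j\le J$, let $\hat b_j$ be the point of $\{w\in E_j:|w|_2^2\le C_1m2^{-js}\}$ nearest to $\tilde b_j$ in the norm $|\cdot|_q$. Put $\hat b=\sum_{j\le J}\hat b_j$ and $h=b\mathbf 1_B-\hat b$.

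Then $\mathbb E|h_0|_2^2\le Cm$, and $|h_j|_2^2\le4C_1m2^{-js}$ for all $j\ge1$. Therefore $\mathbb E\alpha(h)$ and $|h-P_Jh|_2$ are at most $C\sqrt{m\eta}$.

It remains to bound the $\mathbb L^4$ norms. By (12), $\mathbb E|h_0|_4^4\le Cm\eta$. For $1\le j\le J$ we have $|h_j|_q\le2|\tilde b_j-b_j|_q$. With $\vartheta=2/(q-2)$, Hölder's inequality and (12) give

$$\mathbb E|h_j|_4^4\le\mathbb E\big[|h_j|_2^{2(1-\vartheta)}|h_j|_q^{q\vartheta}\big]\le Cm\eta\,2^{-j(s-\vartheta(s+1)-\lambda)}.$$

For $j>J$ we have $|b_j|_2^2\le C_1m\eta\le C$, so $|h_j|_4^4\le\eta_j|b_j|_2^4\le Cm\eta\,2^{-j(s-\lambda)}$. By the assumption on $\lambda$, both bounds decrease geometrically. Minkowski's inequality gives $\mathbb E(\sum_j|h_j|_4)^2\le C\sqrt{m\eta}$. □

**End of the proof of Proposition 2.** Split the sample into halves $\mathcal R^1$ and $\mathcal R^2$. Let $\mathcal H^1$ and $\mathcal H^2$ be the corresponding hybrid experiments, each augmented by its whole design.

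Suppose that a function $\hat b\in V_J$ is given. In one half, set aside the responses with $X_i\notin B$ and replace them by fresh noise. Subtract $\hat b(X_i)$ from the responses, apply the kernel of Lemma 2, and add $\hat b$ back to the drift. The reverse kernel is used in the same way. The responses set aside are independent of the rest given the design, which the kernels preserve, so carrying them along does not change the error. We obtain kernels between $\mathcal R^i$ and $\mathcal H^i$, in both directions and measurable in $\hat b$, with error at most $C[1\wedge\omega(b\mathbf 1_B-\hat b)]$.

Apply Lemma 3 first with $\hat b$ computed from $\mathcal R^1$, and then with $\hat b$ computed from $\mathcal H^2$. This gives

$$\Delta(\mathcal R^1\otimes\mathcal R^2,\mathcal R^1\otimes\mathcal H^2)+\Delta(\mathcal R^1\otimes\mathcal H^2,\mathcal H^1\otimes\mathcal H^2)\le C\sqrt{m\eta}.$$

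In $\mathcal H^1\otimes\mathcal H^2$, the pairs with $X_i\notin B$ and the weighted average of the two processes are sufficient. They form $\mathcal H_n(B)$. □

### 6.4 Proof of Theorem 1

If $N\ge n$, take $B=\emptyset$. If $N<n<4$, take $B=A$; the bound is trivial for $C\ge2$. Otherwise, (A3) allows us to fix $\lambda$ with $1<\lambda<s-2(s+1)/(q-2)$. Apply Proposition 1 with $\eta=Cm/N$, and then Proposition 2. □

### 6.5 Proof of Proposition 3

Let $e$ be the vector of a $\mu$-orthonormal basis of $V$, and write $b=n^{-1/2}\beta^\top e$. Given the design, $\mathcal R_n$ is a Gaussian linear model for $\beta$ with information $I+D$, where

$$D=\sum_i\xi_i,\qquad\xi_i=\frac{e(X_i)e(X_i)^\top-I}n.$$

Let $\mathcal G$ be the experiment $\mathcal N(\beta,I)$. All deficiencies below are taken over $\|\beta\|^2\le2d$.

*The positive part of $D$.* We have $\|\xi_i\|_{\rm op}\le\kappa\le1$ and $\mathbb ED^2\preceq\kappa I$. Since $\int K_V^2\,d\mu\ge d^2\ge2d$,

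$$\mathbb E\operatorname{tr}D^2=\frac1n\Big(\int K_V^2\,d\mu-d\Big)\ge\frac{ad\kappa}2.$$

Expanding and using $\operatorname{tr}(\xi_i\xi_j\xi_i\xi_j)\le\operatorname{tr}(\xi_i^2\xi_j^2)$, we get

$$\mathbb E\operatorname{tr}D^4\le3\operatorname{tr}[(\mathbb ED^2)^2]+n\,\mathbb E\operatorname{tr}\xi_1^4\le4d\kappa^2.$$

Hölder's inequality gives $\mathbb E\operatorname{tr}|D|\ge(\mathbb E\operatorname{tr}D^2)^{3/2}(\mathbb E\operatorname{tr}D^4)^{-1/2}\ge2c_1d\sqrt\kappa$, with $c_1=c_1(a)>0$. As $\mathbb E\operatorname{tr}D=0$, the positive part satisfies $\mathbb E\operatorname{tr}D_+\ge c_1d\sqrt\kappa$. Using $\|D_+\|_{\rm F}\ge d^{-1/2}\operatorname{tr}D_+$ and $1\wedge x\ge x-x^2$, we find

$$\mathbb E[1\wedge\|D_+\|_{\rm F}]\ge c_1\sqrt{d\kappa}-d\kappa. \tag{13}$$

*A decision problem.* Give $\beta$ the prior $\mathcal N(0,I)$, under which $\mathbb P(\|\beta\|^2>2d)\le e^{-d/7}$. Let $\gamma_0=\mathcal N(0,I/2)$. A decision is a point $z$ and a centered ellipsoid $\mathcal C$, possibly unbounded. Its gain is $\mathbf 1\{\beta-z\in\mathcal C\}-\gamma_0(\mathcal C)\in[-1,1]$.

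In $\mathcal G$ the posterior covariance is $I/2$. By (T4), every rule has expected gain at most zero.

In $\mathcal R_n$ the posterior covariance is $(2I+D)^{-1}$. Take for $z$ the posterior mean, and

$$\mathcal C=\{u:u^\top D_+u\le\log\det(I+D_+/2)\}.$$

This is the set where the density of $\gamma_1=\mathcal N(0,(2I+D_+)^{-1})$ is at least that of $\gamma_0$. Membership in $\mathcal C$ depends only on the projection on the range of $D_+$. Hence the posterior gain equals $\gamma_1(\mathcal C)-\gamma_0(\mathcal C)=\|\gamma_1-\gamma_0\|_{\rm TV}$. By (T3),

$$2\delta(\mathcal G,\mathcal R_n)+2e^{-d/7}\ge\tfrac1{200}\,\mathbb E[1\wedge\|D_+\|_{\rm F}]. \tag{14}$$

*The hybrid experiment.* Given its design points, $\mathcal H_n(B)$ is a Gaussian linear model with information $I+D'$, where

$$D'=\frac1n\sum_{X_i\notin B}e(X_i)e(X_i)^\top-\int_{B^c}ee^\top d\mu,\qquad\mathbb E\|D'\|_{\rm F}^2\le\kappa^2n\mu(B^c)\le cd\kappa.$$

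Simulate these points and use the observation of $\mathcal G$ in place of the sufficient statistic, whose law is $\mathcal N(\beta,(I+D')^{-1})$. By (T3), the conditional error is at most $\frac32\|D'\|_{\rm F}$; this bound is trivial if $I+D'$ is singular. So $\delta(\mathcal G,\mathcal H_n(B))\le\frac32\sqrt{cd\kappa}$.

Since $\Delta(\mathcal R_n,\mathcal H_n(B))\ge\delta(\mathcal G,\mathcal R_n)-\delta(\mathcal G,\mathcal H_n(B))$, the result follows from (13) and (14) for $c$ small enough. □

### 6.6 Proof of Theorem 2

If $d\le m/2$, then $2d/n\le Rd^{-s}$, and so

$$\{b\in S_d:n\|b\|_\mu^2\le2d\}\subset W^s(A,R). \tag{15}$$

Let $c_*\le1$ be the constant of Proposition 3 for $a=1$, and let $N\le c_*n$. Put

$$d=\lfloor\min(m/2,\sqrt{c_*n})\rfloor,\qquad M=\max(N,d^2)/c_*\le n.$$

Let $S_\ell$ be spanned by the first $\ell$ Walsh functions rescaled to $[0,M/n]$. For $V=S_d$, the function $K_V$ equals $dn/M$ on this interval and vanishes elsewhere. Proposition 3 applies with $\kappa=d/M$ and gives the lower bound $c_*d/\sqrt M-e^{-d/7}$. The first term is at least a constant times $1\wedge m/\sqrt N$. The second is negligible, because $d$ grows as a power of $n$. □

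### 6.7 Proof of Theorem 3

Put $y=x$ in the Hermite case and $y=\sqrt x$ in the Laguerre case. Let $\|\cdot\|$ be the norm of $\mathbb L^2(dx)$, and let $\Sigma_\ell$ be the span of the first $\ell$ basis functions. The basis function of degree $i$ is an eigenfunction, with eigenvalue $2i+1$, of

$$\mathsf Hu=-u''+x^2u\quad\text{(Hermite)},\qquad\mathsf Hu=-(xu')'+xu\quad\text{(Laguerre)}.$$

Thus $\int y^2u^2\,dx\le\langle\mathsf Hu,u\rangle\le2\ell\|u\|^2$ on $\Sigma_\ell$, and consequently

$$\|u\|^2\le2\int_{y^2\le4\ell}u^2\,dx\qquad(u\in\Sigma_\ell). \tag{16}$$

For polynomial tails, $f\asymp(1+y^2)^{-k}$ and $\mu(|y|>T)\asymp T^{2-2k_*}$ for $T\ge1$.

**Lemma 4** *If $k_*<\infty$, then $\sup K_{S_\ell}\le C\ell^{k_*}$ and $\int K_{S_\ell}^2\,d\mu\ge c\,\ell^{k_*+1}$.*

**Proof.** For $u\in\Sigma_\ell$, combine $u^2(x)\le2\int_x^\infty|uu'|$ with the bound on $\langle\mathsf Hu,u\rangle$. This gives $u^2(x)\le CH_\ell(x)\|u\|^2$, where $H_\ell=\sqrt\ell$ for Hermite and $H_\ell(x)=\min(\ell,\sqrt{\ell/x})$ for Laguerre. In the latter case we have also used that the Laguerre functions are bounded by $\sqrt2$. Since $K_{S_\ell}(x)=\sup_{t\in S_\ell}t^2(x)/\|t\|_\mu^2$, (16) implies $K_{S_\ell}\le C\ell^kH_\ell$ everywhere.

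Next consider the polynomial in $x$

$$Q=\int_0^1v^{k/2-1}\Big(1-\frac{vy^2}{12\ell}\Big)^\ell dv.$$

On $\{y^2\le12\ell\}$ we have $Q^2\asymp f$. Indeed, the $\ell$-th power lies between $0$ and $e^{-vy^2/12}$, and it is at least $11/12$ when $v\le1/(1+y^2)$. For $t\in S_\ell$ we have $tQ\in\Sigma_{3\ell}$, so (16) gives $\|tQ\|\le C\|t\|_\mu$. Therefore

$$fK_{S_\ell}\le CH_\ell\quad\text{on }\{y^2\le12\ell\}.$$

The two pointwise bounds prove the first claim.

The second bound also gives $\int_{y^2\le c_2\ell}K_{S_\ell}\,d\mu\le C\sqrt{c_2}\,\ell\le\ell/2$ for small $c_2$. As $\int K_{S_\ell}\,d\mu=\ell$, the Cauchy–Schwarz inequality yields $\int K_{S_\ell}^2\,d\mu\ge\ell^2/(4\mu(y^2>c_2\ell))\ge c\,\ell^{k_*+1}$. □

**Proof of (i).** By Lemma 4, the spaces $V_j=S_{\lfloor m2^j\rfloor}$ show that $A$ is $(Cm^{k_*}/n,\,k_*)$-stable. Apply Proposition 2 with $q$ large enough.

**Proof of (ii).** Since $s=k_*>1$, the condition is sufficient by Theorem 1. Suppose that $N_n=O(m^2)$ along a subsequence. Take $V=S_d$ with $d=\lfloor\beta m\rfloor$, for a fixed $0<\beta\le1/2$. By Lemma 4, the two conditions on $K_V$ in Proposition 3 hold with $\kappa=Cd^s/n$ and with $a$ independent of $\beta$. Moreover

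$$d\kappa\asymp\beta^{s+1},\qquad d/\kappa\asymp\beta^{1-s}m^2.$$

For $\beta$ small enough, (15) and Proposition 3 show that the distance stays away from zero along the subsequence.

**Proof of (iii).** If $k_*<\infty$, put $\chi=1$ and $w=f$. If $k_*=\infty$, put $\chi=\sqrt f$, $w=1$ and $k=0$. In that case a dilation of the axis, which keeps $f$ exponential or Gaussian, makes $\chi S_\ell$ equal to $\Sigma_\ell$.

In all cases, $b\mapsto u=\chi b$ is an isometry from $\mathbb L^2(\mu)$ to $\mathbb L^2(w\,dx)$ which maps $S_\ell$ onto $\Sigma_\ell$. The weight $w$ is bounded. By (16), $\|u\|^2\le C\ell^k\|u\|_w^2$ on $\Sigma_\ell$.

If $k_*<\infty$, define $T_n$ by $T_n^2=n^{(2s-1)/(k_*(2s+1)-1)}$, so that

$$nT_n^{2-2k_*}=(nT_n^{2s})^{2/(2s+1)}=n^\tau. \tag{17}$$

If $k_*=\infty$, put $T_n=\log n$.

*Adequacy.* For every integer $r\ge1$,

$$\|\partial_y^ru\|\le C_r\ell^{r/2}\|u\|\qquad(u\in\Sigma_\ell). \tag{18}$$

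For the Hermite functions $\varphi_i$, this follows from $\varphi_i'=\sqrt{i/2}\,\varphi_{i-1}-\sqrt{(i+1)/2}\,\varphi_{i+1}$. In the Laguerre case, $z\mapsto u(|z|^2)$ is a polynomial of degree less than $2\ell$ on $\mathbb R^2$ multiplied by $e^{-|z|^2}$. The Hermite inequality, rescaled and applied in each variable, bounds its partial derivatives of order $r$. It therefore bounds the radial derivative, which gives (18).

Let $A'=\{|y|\le T_n\}$, and cut it into $2^i$ cells of equal length in $y$. Let $\Pi_i$ be the space of functions that are polynomials in $y$ of degree less than $r$ on each cell. These spaces are nested, of dimension $r2^i$. Put $\xi=2^i/T_n$. Poincaré's inequality on an interval, for the measure $dy$ or $y\,dy$, shows that $\Pi_i$ approximates $u$ on $A'$ within $C\xi^{-r}\|\partial_y^ru\|$.

Fix $s'\in(1,2s)$. If $\xi\ge1$, first project $\chi b$ on $\Sigma_\ell$ in $\mathbb L^2(w\,dx)$, with $\ell=\lceil\xi^{s'/s}\rceil$, and then approximate the projection from $\Pi_i$. By (18), the squared error on $A'$ is at most

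$$C(\ell^{-s}+\xi^{-2r}\ell^{r+k})\le C\xi^{-s'},$$

provided $r$ is large enough. If $\xi<1$, the bound $C\xi^{-s'}$ is trivial. Hence $W^s(A,R)\subset W^{s'}(A',CT_n^{s'})$, where the second class is built from the spaces $\Pi_i/\chi$.

By Theorem 1, every sequence with

$$N_n\gg n\mu(|y|>T_n)+(nT_n^{s'})^{2/(s'+1)}$$

is adequate. As $s'\uparrow2s$, the exponent of the right-hand side tends to $\tau$. This follows from (17) if $k_*<\infty$, and directly otherwise.

*Inadequacy.* Let $\tau'<\tau_1<\tau$, with $\tau_1>0$ close to $\tau$. Consider the interval $\mathcal J=[T,2T]$ of the $y$-axis if $k_*<\infty$, and $\mathcal J=[T,T+1/T]$ otherwise. Choose $T$ so that $M=n\mu(y\in\mathcal J)\asymp n^{\tau_1}$. In the first case we take $nT^{2-2k_*}=n^{\tau_1}$, so that $T\ge T_n$. In the second, $T\asymp\sqrt{\log n}$. Both $f$ and $dx/dy$ vary by a bounded factor on $\mathcal J$.

Cut $\mathcal J$ into $d=\lfloor c_3\sqrt M\rfloor$ equal cells, with $c_3\le1$. In each cell place a rescaled copy $u_i$ of a fixed smooth bump, and let $V=\operatorname{span}(u_i/\chi)$. Then $K_V\le Cdn/M$, and $\int K_V^2\,d\mu\ge d^2n/M$ by the Cauchy–Schwarz inequality.

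For $c_3$ small, Proposition 3 with $\kappa=Cd/M$ bounds the distance away from zero whenever $n\mu(B^c)=o(M)$. It remains to check that $W^s(A,R)$ contains $\{b\in V:n\|b\|_\mu^2\le2d\}$.

In the Laguerre case, $\mathsf H=-\frac14(\partial_y^2+y^{-1}\partial_y)+y^2$. In both cases, since the bumps have disjoint supports, every $u\in\operatorname{span}(u_i)$ satisfies

$$\|\mathsf H^ru\|\le C_r\Xi^r\|u\|,\qquad\Xi=(d/|\mathcal J|)^2+T^2.$$

Also $\|u\|^2\le CT^{2k}\|u\|_w^2$. So for $\ell\ge1$, the squared $w$-distance from $u$ to $\Sigma_\ell$ is at most

$$\min\{1,\,C(\Xi/\ell)^{2r}T^{2k}\}\,\|u\|_w^2\le C\ell^{-s}\,\Xi^s\,T^{ks/r}\|u\|_w^2\qquad(2r\ge s).$$

As $\|u\|_w^2\le2d/n\to0$ and $r$ is arbitrary, it suffices to show that, for some $c>0$,

$$d\,\Xi^s\asymp d^{2s+1}|\mathcal J|^{-2s}+dT^{2s}=O(n^{1-c}).$$

If $k_*=\infty$, this holds because $(2s+1)\tau_1/2<1$. If $k_*<\infty$, (17) bounds the first term by $Cn^{1-(2s+1)(\tau-\tau_1)/2}$. As $\tau_1\uparrow\tau$, the exponent of the second term tends to

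$$\frac{k_*+2s^2-1}{k_*+2sk_*-1},$$

which is less than $1$ because $s<k_*$. Hence $n^{\tau'}$ is not adequate. □
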